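# ENVELOPE CONSTRAINED FILTER DESIGN AT NEARLY THE ARITHMETIC COST OF ONE DIRECT CONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vo, Cantoni and Teo reduced envelope constrained (EC) filter design to the minimization of a penalized cost, and proved that Newton's method eventually converges quadratically for smooth penalties. In this paper, the total work is bounded. For a signal of length $m$, a filter of length $n$ and any convex penalty in their class, the cost is minimized to accuracy $\varepsilon$ in an expected $mn$ operations, up to a factor polylogarithmic in the dimensions, in the magnitudes of the data and of the penalty, and in $1/\varepsilon$. Under their smoothness hypotheses, the quadratic rate is retained. If the mask is strictly feasible, with a known margin and norm bound, the filter returned satisfies it exactly. The algorithm is randomized and operations are counted in exact real arithmetic. Fast matrix multiplication is not used.

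## 1. INTRODUCTION

An EC filter is the finite impulse response filter of least noise gain whose response to a given signal stays inside a mask [1]. Such filters are used in channel equalization and pulse compression. In [2], the underlying quadratic programming (QP) problem is replaced by an unconstrained problem with two parameters. Theorem 3.2 of [2] selects the parameters so that the exact minimizer is feasible and nearly optimal. Theorem 4.2 of [2] shows that the Newton-Raphson (NR) method with line search converges to it from any initial estimate, ultimately at a quadratic rate. The work needed to reach a given accuracy is not bounded there.

Later penalty methods [3], [4] have bounds that are polynomial in $1/\varepsilon$. For logarithmic dependence on $1/\varepsilon$, the best published bounds known to the author come from interior point methods. Let $m\le n$, and let $\omega$ be the matrix multiplication exponent, for which $\omega\le 9/4$ was recently announced [5]. Dense methods for linear programs [6], [7] and for convex costs [8] take about $n^\omega$ operations. Methods that exploit small treewidth, here the band of the convolution matrix, take about $nm^2$ operations in [9] and $nm^{(\omega+1)/2}$ in [10], [11]. A single NR step by block Cholesky factorization takes about $nm^{\omega-1}$.

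In this paper, the whole design is carried out in an expected $mn$ exact arithmetic operations, up to logarithmic factors, for convex penalties. This is the cost of passing the signal once through the filter by direct convolution. No condition number of the convolution matrix enters the bound.

There are two main steps. The first builds a factored inverse of the Hessian without multiplying dense matrices. It combines nested dissection [12], marching [13] and the Lanczos process with the random scaling of [14]. The second halves a bound on the duality gap using one such inverse and nearly linearly many local changes.

The closest earlier work for the second step is that of Jiang, Kyng and Zöcklein [7]. They reduce a long step for linear programming to a fixed point equation of the type used below, and solve it in nearly quadratic time by coordinate mirror descent with a tree of random sketches. A different iteration is used here, so that the work is confined to the band. It borrows Halpern's anchor [15], the hyperbolic cosine potential used in [6], the dyadic refresh rule of [16], and sketch trees as in [7], [9].

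## 2. THE EC FILTERING PROBLEM

Let $s\in R^m$ be a nonzero signal and $u\in R^n$ a filter. Put $N=m+n-1$ and $\tau=\min\{m,n\}$, so that $mn\le N\tau\le 2mn$. The output is $Su\in R^N$, where $S_{ti}=s_{t-i+1}$ and $s_i=0$ for $i\notin\{1,\dots,m\}$. The mask $\varepsilon^-\le Su\le\varepsilon^+$ is written as $Au\le b$, with $A=[S^T,-S^T]^T$. Problem (P) is

$$\min\|u\|^2\quad\text{subject to}\quad \phi_j(u)\equiv a_j^Tu-b_j\le0,\qquad j=1,\dots,2N.$$

When (P) is feasible, its solution is denoted by $u^*$.

An *operation* is an exact real arithmetic operation, a comparison, a square root, an exponential, the drawing of a random bit, or one evaluation of the penalty function or of a derivative. Randomness affects only the number of operations, never the stated accuracy.

The convolution structure is used through the following lemma. All proofs are given in the Appendix.

**Lemma 2.1.** *Let $H=2I+S^TWS$, where $W$ is diagonal with positive diagonal entries. In an expected $O(mn\log^3 2N)$ operations, one can compute matrices $Z_a$ and $SZ_a$ such that*

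$$H^{-1}=\sum_a Z_aZ_a^T .$$

*Each $Z_a$ has at most $4\tau$ columns. Each $Z_a$ and each $SZ_a$ vanishes outside an interval of rows, and every row index lies in $O(\log 2N)$ of these intervals.*

## 3. THE APPROXIMATE PROBLEM

As in [2], a *penalty allocator* is a continuous function $g_\upsilon$ that vanishes on $(-\infty,-\upsilon]$ and increases strictly thereafter. It is assumed throughout that $g_\upsilon$ is **convex**. This is implicit in Theorem 3.1(i) of [2] and holds for all three allocators used there. For $\upsilon,\gamma>0$, the augmented cost

$$f(u)=\|u\|^2+\gamma\sum_{j=1}^{2N}g_\upsilon(\phi_j(u))$$

has a unique minimizer $u^*_{\upsilon,\gamma}$, with value $f^*$. The argument for feasibility extends from this minimizer to approximate ones, as follows.

**Theorem 3.1.** *Suppose that $\rho=\min_j(b-A\bar u)_j>0$ and*

$$0<\varepsilon\le2\|\bar u\|^2,\qquad 0<\upsilon\le\frac{\varepsilon\rho}{2\|\bar u\|^2},\qquad \gamma\ge\frac{3\|\bar u\|^2}{g_\upsilon(0)}.$$

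*If $f(u)\le f^*+\varepsilon/2$, then $Au\le b$ and $0\le\|u\|^2-\|u^*\|^2\le\varepsilon$.*

A general allocator is handled through costs of the form

$$P(u)=\|u\|^2+\sum_{l=1}^K\kappa_l\max\{c_l^Tu-d_l,0\},\qquad\kappa_l>0. \tag{1}$$

Here each $c_l^T$ is plus or minus a row of $S$, every row occurs, and the terms are listed in the order of the rows. Such a cost is called a *hinge cost*, and $C$ denotes the matrix with rows $c_l^T$.

For an initial estimate $u_0$ and an accuracy $\varepsilon>0$, define

$$R=1+\sqrt{f(u_0)},\qquad D=2R\|s\|,\qquad \Gamma=1+\gamma g_\upsilon(2D+\|b\|_\infty+1),$$

$$\Lambda=\log\left(N+R+D+\Gamma+\|b\|_\infty+1/\varepsilon\right).$$

The next lemma is a form of iterative refinement, in the spirit of [17].

**Lemma 3.2.** *A filter with $f(u)\le f^*+\varepsilon$ is obtained by minimizing $O(\Lambda)$ hinge costs to accuracy $\min\{1,\varepsilon/8\}$. Each has $K=O(N\Lambda)$, $\kappa_l\le\Gamma$ and $|d_l|\le2D$, and requires $O(mn+N\Lambda)$ further operations.*

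## 4. ITERATIVE ALGORITHMS

Hinge costs are considered first.

**Theorem 4.1.** *Let $u^\circ=-C^T\kappa/4$ and $\Delta_0=\sum_l\kappa_l|d_l-c_l^Tu^\circ|$. For any $\delta>0$, a filter with $P(u)\le\min P+\delta$ can be computed in an expected number of operations*

$$O\left(K\tau\,(\log 4K)^{O(1)}\log(2+\Delta_0/\delta)\right).$$

The algorithm is as follows. Let $M=2K$. A vector $x\in R^M$ is regarded as two vectors $x',x''\in R^K$ with interleaved entries. Let $\mathcal M$ be the affine set of pairs $(x,y)$ satisfying

$$y'+y''=\kappa,\qquad x'-x''=d+\tfrac12CC^Ty'.$$

The filter associated with such a pair is $u=-C^Ty'/2$. A pair in $\mathcal M$ is called *$\mu$-central* if

$$x,y>0,\qquad x_iy_i\ge\mu\ \text{ for all } i,\qquad x^Ty\le4M\mu .$$

Given a $\mu$-central pair, put $w_i=\sqrt{x_iy_i/\mu}$, so that $w_i\ge1$ and $\|w\|^2\le4M$. Define $E\in R^{K\times M}$ by $(Ev)_l=\sqrt{x_l'/y_l'}\,v_l'-\sqrt{x_l''/y_l''}\,v_l''$, and let

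$$Q=I-2E^T\left(EE^T+\tfrac12CC^T\right)^{-1}E,\qquad F(v)=v+2w-\chi(Qv),$$

where $\chi(t)=\sqrt{t^2+4}$ acts entrywise. A rough zero of $F$ is enough to halve $\mu$.

**Lemma 4.2.** *$\|Q\|\le1$. If $\|F(v)\|_\infty\le1/10$, then the following pair is $(\mu/2)$-central:*

$$x_i^+=x_i\left(1+\frac{3(v+Qv)_i}{8w_i}\right),\qquad y_i^+=y_i\left(1+\frac{3(v-Qv)_i}{8w_i}\right).$$

The vector $v$ is found in $B=\lceil\ln(22400M)\rceil$ epochs of $T=2^L$ steps. Here $L$ is the least positive integer for which $2^L\ge13000\beta^2M$, with $\beta=20(B+L+1)$. Thus $T=O(M\log^2M)$. Put $\sigma=1/(100\beta)$ and $\eta=\sigma/L$. With the iterate $v_k$ are associated

$$\lambda_k=(1-1/T)^k,\quad z_k=Qv_k,\quad e_k=\lambda_k(v_k-F(0)),\quad r_k=F(v_k)+e_k .$$

The iteration uses a stored copy $\bar r$ of the residual $r_k$, whose entries are refreshed only occasionally.

```
recentre
k = 0; v_0 = 0;
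for epoch = 1, ..., B
   Theta = 2^epoch * T;  rbar = r_k;
   repeat T times
      v_(k+1) = v_k - (sigma/Theta) * sinh(beta*rbar);
      k = k + 1;
      for each l in {0, ..., L-1} such that 2^l divides k
         for each i such that entry i of v, z or e differs
               by at least eta between steps k - 2^l and k
            rbar(i) = r_k(i);
         end
      end
   end
end
return v_k
```

**Lemma 4.3.** *The procedure returns $v$ with $\|F(v)\|_\infty\le1/10$. Moreover, writing $\Delta v_k=v_{k+1}-v_k$, and similarly for other sequences,*

*(i) $\|\Delta v_k\|_1\le2\sigma$;*

*(ii) for each of the sequences $v,z,e$, the $k$-th increment is bounded entrywise in absolute value by $|\Delta v_k|+o_k$, where $o_k\ge0$ and $\sum_k\|o_k\|^2\le600\sigma^2$ over each epoch.*

These bounds imply that few refreshes occur. The iterates need not be written out at each step, and Lemma 2.1 makes each refresh cheap.

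**Lemma 4.4.** *A vector $v$ with $\|F(v)\|_\infty\le1/10$, together with $Qv$, can be computed in an expected $O(M\tau(\log 2M)^{O(1)})$ operations.*

The main result can now be stated. It strengthens Theorem 4.2 of [2], with the line search replaced by the algorithm above.

**Theorem 4.5.** *Let $g_\upsilon$ be any convex penalty allocator, let $\upsilon,\gamma,\varepsilon>0$, and let $u_0$ be any initial estimate.*

*(i) A filter with $\|u-u^*_{\upsilon,\gamma}\|^2\le f(u)-f^*\le\varepsilon$ can be computed in an expected $O(mn\Lambda^{O(1)})$ operations. The implied constants are absolute.*

*(ii) Suppose also that $g_\upsilon''$ exists, is bounded by $h$, and has Lipschitz constant $L_g$. Put $c_1=2+2N\gamma h\|s\|^2$ and $c_2=1+2N\gamma L_g\|s\|^3$. Let $\hat u_0$ be the output of (i) for $\varepsilon=(2c_2)^{-2}$, and iterate*

$$\hat u_{k+1}=\hat u_k-\left(\nabla^2f(\hat u_k)+\frac{\|\nabla f(\hat u_k)\|}{c_1\|s\|_1^2}S^TS\right)^{-1}\nabla f(\hat u_k).$$

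*Each step takes an expected $O(mn\log^32N)$ operations, and*

$$\|\hat u_{k+1}-u^*_{\upsilon,\gamma}\|\le c_2\|\hat u_k-u^*_{\upsilon,\gamma}\|^2,\qquad \|\hat u_k-u^*_{\upsilon,\gamma}\|\le 2^{-2^k}/c_2 .$$

For problem (P) itself, one hinge cost is enough.

**Corollary 4.6.** *Suppose that $\rho>0$ and $\|\bar u\|$ in Theorem 3.1 are known, and that $0<\varepsilon\le2\|\bar u\|^2$. A filter with $Au\le b$ and $\|u\|^2\le\|u^*\|^2+\varepsilon$ can be computed in an expected number of operations*

$$O\left(mn\,(\log 4N)^{O(1)}\log\left(2+\frac{\|\bar u\|^2\|b\|_\infty}{\varepsilon\rho}\right)\right).$$

## 5. AN EXAMPLE

Consider pulse compression with a pulse whose length grows with the filter length. Table 1 gives the exponent of $n$ in each bound, taking $\omega=9/4$.

Table 1: Exponents of the operation counts

| | $m=n^{1/2}$ | $m=n^{3/4}$ | $m=n$ |
|---|---|---|---|
| dense methods [6]–[8] | 2.25 | 2.25 | 2.25 |
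| treewidth methods [10], [11] | 1.81 | 2.22 | 2.63 |
| one NR step by block Cholesky | 1.63 | 1.94 | 2.25 |
| Theorem 4.5 | 1.50 | 1.75 | 2.00 |

The gain is asymptotic. For the rectangular pulse in [2], $m=10$, $n=21$, $\rho=0.0667$, $\|\bar u\|^2=0.6386$ and $\varepsilon=4\times10^{-4}$. The allocator $\max\{t+\upsilon,0\}$ with $\upsilon=2\times10^{-5}$ and $\gamma=10^5$ leads to 42 halvings of $\mu$. However, the unoptimized constants above give $T=2^{41}$, so the NR method is far preferable at this size. These figures are calculated from the bounds; no simulation is reported.

## 6. CONCLUSIONS

For convex allocators, the asymptotic convergence theorem of [2] has been strengthened to a bound on the total work, which is nearly linear in the $mn$ entries of the band of the convolution matrix. The bound concerns exact arithmetic only. Marching and the Lanczos process can amplify rounding errors, and no claim is made about numerical stability or bit complexity. Whether the same cost is attainable in finite precision is left open.

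## APPENDIX

Symbols introduced within a proof are local to it.

**Proof of Lemma 2.1.** Leading and trailing zeros of $s$ only produce zero rows of $S$, so assume $s_1s_m\ne0$. If $m=1$, then $H$ is diagonal and the claim is immediate. Otherwise put $p=m-1$. Then $H_{ij}=0$ for $|i-j|>p$. For an interval $J$ of indices, the block $H[J,J]$ can be applied to a vector in $O((|J|+m)\log N)$ operations by the fast Fourier transform.

*Dissection.* Start with $J=\{1,\dots,n\}$. If $|J|\le4p$, put $\mathcal H_J=R^J$ and stop. Otherwise remove $2p$ central indices, leaving a left interval $J_1$ and a right interval $J_2$, each of length between $p$ and $|J|/2$. Put

$$\mathcal H_J=\{u\in R^J:(Hu)_i=0\text{ for }i\in J_1\cup J_2\},$$

and continue with $J_1$ and $J_2$. Since $H[J_1,J_2]=0$, the sum $R^J=R^{J_1}\oplus R^{J_2}\oplus\mathcal H_J$ is $H$-orthogonal. If $Z_J$ is an $H$-orthonormal basis of $\mathcal H_J$, the $Z_J$ together form a square matrix $Z$ with $Z^THZ=I$. Hence $H^{-1}=\sum_JZ_JZ_J^T$.

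There are $O(\log N)$ depths. Intervals at one depth are separated by at least $2p$ indices, so the band of any row of $S$ meets at most one of them. This gives the assertion about intervals.

*Marching.* We construct a bijection $Y:R^q\to\mathcal H_J$, with $q\le4\tau$, such that $Y$ and $Y^T$ can be applied in $O((|J|+m)\log^2N)$ operations. If $|J|\le4p$, take $Y=I$. Otherwise, for $i,j\in J_1$, let

$$X_{ij}\equiv H_{i,j+p}=2\cdot 1_{\{i=j+p\}}+\sum_{t=j}^{i}s_{m-i+t}\,W_{t+p,t+p}\,s_{t-j+1}.$$

Thus $X$ is lower triangular, with nonzero diagonal entries $s_mW_{i+p,i+p}s_1$. Every principal block of $X$ on an interval of length $\ell$ is twice a shift plus a product of a triangular Toeplitz, a diagonal and a triangular Toeplitz matrix, all of order $\ell$. Such a block, and hence any of its sub-blocks, can be applied in $O(\ell\log2\ell)$ operations. Substitution by recursive halving therefore solves systems with $X$ or $X^T$ in $O(|J|\log^2N)$ operations.

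Let $J_0$ be the first $p$ indices of $J$. For $u\in R^J$, the equations $(Hu)_i=0$, $i\in J_1$, are equivalent to

$$u_{J_1+p}=-X^{-1}H[J_1,J_0]\,u_{J_0}.$$

The set $J_0\cup(J_1+p)$ consists of $J_1$ and the first $p$ central indices. By time reversal, the equations on $J_2$ express the rest of $u$ in terms of its last $p$ entries in the same way. This defines $Y$, with $q=2p$.

*Orthonormalization.* The matrix $G=Y^THY$ is positive definite. Theorem 2.1 of [14], with block size one, states that if all leading principal minors of $G$ are nonzero and $\mathcal D$ is a diagonal matrix of indeterminates, then

$$\det\left[\mathbf 1,(\mathcal DG\mathcal D)\mathbf 1,\dots,(\mathcal DG\mathcal D)^{q-1}\mathbf 1\right]$$

is a nonzero polynomial. Its degree is at most $q(q-1)$. Draw the entries of $\mathcal D$ independently and uniformly from a set of at least $2q^2$ positive integers. By the Schwartz-Zippel lemma, the determinant is nonzero with probability at least $1/2$.

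In that case, the Lanczos three-term recurrence for $\mathcal DG\mathcal D$, started from $\mathbf 1$, produces $q$ orthonormal vectors. If it breaks down earlier, $\mathcal D$ is drawn again. With $q$ products and $O(q^2)$ further operations, this gives an orthogonal $V$ for which $V^T\mathcal DG\mathcal DV$ is tridiagonal. Write that matrix as $U^TU$, with $U$ bidiagonal. Then $Z_J=Y\mathcal DVU^{-1}$ is an $H$-orthonormal basis of $\mathcal H_J$.

Forming $VU^{-1}$ takes $O(q^2)$ operations, so $Z_J$ and $SZ_J$ cost an expected $O(q(|J|+m)\log^2N)$. If $n\le4p$, there is one interval and the cost is $O(mn\log^2N)$. Otherwise every interval has length at least $p$, and each depth costs $O(mn\log^2N)$. ∎

**Proof of Theorem 3.1.** Let $\theta=\upsilon/\rho\le1$ and $\tilde u=(1-\theta)u^*+\theta\bar u$. Then $\phi_j(\tilde u)\le-\upsilon$ for all $j$, so $f^*\le\|\tilde u\|^2\le\|u^*\|^2+\varepsilon/2$. Hence

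$$\|u\|^2\le f(u)\le\|u^*\|^2+\varepsilon\le3\|\bar u\|^2 .$$

A violated constraint would give $f(u)>\gamma g_\upsilon(0)\ge3\|\bar u\|^2$. Thus $u$ is feasible, and so $\|u\|\ge\|u^*\|$. ∎

**Proof of Lemma 3.2.** Write $g=\gamma g_\upsilon$. By convexity, the slopes of $g$ on $(-\infty,2D+\|b\|_\infty]$ lie in $[0,\Gamma)$. Choose an integer $q\ge0$, $q=O(\Lambda)$, with $4N\Gamma D2^{-q}\le\varepsilon/8$.

Let $f(u)\le f(u_0)$, so that $\|u\|\le R$, and put $t_j=\phi_j(u)$. Let $g_j$ interpolate $g$ linearly at the points $t_j$ and $t_j\pm2^{-i}D$, $0\le i\le q$. Extend it as a constant to the left and with slope $\Gamma$ to the right. Then

$$\tilde f(\cdot)=\|\cdot\|^2+\sum_jg_j(\phi_j(\cdot))$$

is, up to a constant, a hinge cost of the stated size. It satisfies $\tilde f(u)=f(u)$ and $\tilde f\ge\|\cdot\|^2$. Since $\|a_j\|\le\|s\|$, it also satisfies $\tilde f\ge f$ on the ball of radius $R$.

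For $|t|\le D/2$,

$$g_j(t_j+t)\le\tfrac12g(t_j)+\tfrac12g(t_j+2t)+2\Gamma D2^{-q}. \tag{2}$$

If $|t|\le D2^{-q}$, this follows from the slope bound. Otherwise there is a grid offset $t'$ between $t$ and $2t$, and convexity gives

$$g_j(t_j+t)-g(t_j)\le\frac{t}{t'}\left(g(t_j+t')-g(t_j)\right)\le\tfrac12\left(g(t_j+2t)-g(t_j)\right).$$

Summing (2) at the midpoint of $u$ and $u^*_{\upsilon,\gamma}$ gives $\min\tilde f\le\frac12(f(u)+f^*)+\varepsilon/8$.

Let $u'$ minimize $\tilde f$ to accuracy $\min\{1,\varepsilon/8\}$. Then $\|u'\|^2\le f(u)+1\le R^2$, and so

$$f(u')-f^*\le\tilde f(u')-f^*\le\tfrac12(f(u)-f^*)+\varepsilon/4 .$$

Keep the better of $u$ and $u'$, and repeat. After $i$ rounds from $u_0$, the error is at most $2^{-i}R^2+\varepsilon/2$. ∎

**Proof of Lemma 4.2.** Describe a pair $(\tilde x,\tilde y)$ by $X_i=w_i\tilde x_i/x_i$ and $Y_i=w_i\tilde y_i/y_i$. The current pair becomes $(w,w)$, and $\tilde x_i\tilde y_i=\mu X_iY_i$. The pair belongs to $\mathcal M$ exactly when, for some $\zeta\in R^K$,

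$$Y-w=E^T\zeta,\qquad E(X-w)=\tfrac12CC^T\zeta .$$

It follows that

$$(X-w)^T(Y-w)=\tfrac12\|C^T\zeta\|^2\ge0. \tag{3}$$

For any $v$, the choice $\zeta=(EE^T+\frac12CC^T)^{-1}Ev$ shows that $X=w+(v+Qv)/2$, $Y=w+(v-Qv)/2$ is such a pair. Then (3) gives $\|Qv\|\le\|v\|$.

Now let $\|F(v)\|_\infty\le1/10$, and write $z=Qv$, $F=F(v)$. Then

$$X=\tfrac12(\chi(z)+z+F),\qquad Y=\tfrac12(\chi(z)-z+F).$$

The new pair is $X^+=\frac34X+\frac14w$, $Y^+=\frac34Y+\frac14w$, which lies in $\mathcal M$. Since $w_i\ge1$, we have $X^+\ge\frac38(\chi(z)+z)>0$ and $Y^+\ge\frac38(\chi(z)-z)>0$. Thus $X_i^+Y_i^+\ge9/16>1/2$.

Next, $X_iY_i=1+F_i(X_i+Y_i)/2-F_i^2/4$ and $X_i+Y_i>0$. Using (3),

$$X^TY\le M+\tfrac1{20}w^T(X+Y)\le M+\tfrac1{20}(X^TY+4M).$$

Hence $X^TY\le24M/19$. By (3) again, $(X^+)^TY^+\le\frac34X^TY+\frac14\|w\|^2\le2M$. ∎

**Proof of Lemma 4.3.** Let $\Psi_k=\sum_i\cosh(\beta r_{k,i})$. It is shown by induction that $\Psi_k\le\Theta$ throughout each epoch, including its end. Since $r_0=0$, $M\le T$ and $\Theta$ doubles between epochs, each epoch then starts with $\Psi\le\Theta/2$.

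Suppose that the bound holds up to step $k$ of an epoch, which is not its end. Below, $j\le k$ ranges over the steps of this epoch. From $\Theta\le2^{B+L}$ we get $\|r_j\|_\infty\le1/20$.

*Size of the anchor term.* Let $c=F(0)=2w-2\cdot\mathbf 1$, so that $\|c\|^2\le16M$. By definition,

$$v_j+\lambda_j(v_j-c)=\chi(z_j)-(2w-r_j).$$

The squared norm of the left side is at least $\|v_j\|^2+\lambda_j\|v_j-c\|^2-\|c\|^2$. Since $\chi>0$ and $0\le2w-r_j\le3w$, that of the right side is at most $\|z_j\|^2+4M+36M$. As $\|z_j\|\le\|v_j\|$, it follows that

$$\|e_j\|^2\le56M\lambda_j,\qquad \|e_j/T\|^2\le44\sigma^2\lambda_j/T\le\sigma^2. \tag{4}$$

Note also that $\Delta e_j=\lambda_{j+1}\Delta v_j-e_j/T$.

*Age of the stored residual.* The time from the last refresh of entry $i$ to step $j$ splits into at most $2L$ aligned dyadic windows, none of which caused a refresh. Entry $i$ of each of $v,z,e$ has therefore changed by at most $2L\eta=2\sigma$. As $\chi$ is 1-Lipschitz, $|r_{j,i}-\bar r_i|\le6\sigma$. Hence $\cosh(\beta\bar r_i)\le2\cosh(\beta r_{j,i})$, which gives $\|\Delta v_j\|_1\le2\sigma$. Consequently $\|\Delta z_j\|\le2\sigma$ and $\|\Delta e_j\|\le3\sigma$.

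*Change of the potential.* For each $i$, divide the time from the start of the epoch to step $k+1$ into the periods between refreshes of $\bar r_i$. Over a period of $\ell$ steps, entry $i$ of $v$ changes by at most $4\sigma$, and that of $r$ by at most $13\sigma\le1/\beta$. The first fact gives $\ell|\sinh(\beta\bar r_i)|\le4\Theta$, whence $\ell\cosh(\beta\bar r_i)\le5\Theta$.

For $|t|\le1$, $\cosh(a+t)\le\cosh a+t\sinh a+t^2\cosh a$. By this and the Cauchy-Schwarz inequality, the increase of $\cosh(\beta r_i)$ over the period is at most

$$\sum_{j\text{ in the period}}\left(-\frac{\beta\Theta}{\sigma}\Delta v_{j,i}\Delta r_{j,i}+5\beta^2\Theta(\Delta r_{j,i})^2\right).$$

Summing over periods and entries, and using $\beta\sigma=1/100$,

$$\Psi_{k+1}\le\frac\Theta2+\frac{\beta\Theta}{\sigma}\sum_j\left(-\Delta v_j^T\Delta r_j+\frac1{20}\|\Delta r_j\|^2\right). \tag{5}$$

Let $\Delta F_j$ and $\Delta\chi_j$ be the increments of $F(v_j)$ and $\chi(z_j)$, and put

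$$G_j=\|\Delta F_j\|^2+\|\Delta z_j\|^2-\|\Delta\chi_j\|^2\ge\|\Delta F_j\|^2 .$$

Since $\Delta F_j=\Delta v_j-\Delta\chi_j$ and $\|\Delta v_j\|\ge\|\Delta z_j\|$, we have $2\Delta v_j^T\Delta F_j\ge G_j$. From $\Delta r_j=\Delta F_j+\lambda_{j+1}\Delta v_j-e_j/T$ it follows that

$$\Delta v_j^T\Delta r_j\ge\frac{G_j}2+\frac{\lambda_{j+1}}2\|\Delta v_j\|^2-\frac{\|e_j/T\|^2}{2\lambda_{j+1}},$$

$$\|\Delta r_j\|^2\le3\left(G_j+\lambda_{j+1}\|\Delta v_j\|^2+\|e_j/T\|^2\right).$$

By (4) and $\lambda_j\le1.1\lambda_{j+1}$, each term of the sum in (5) is at most $-G_j/3+31\sigma^2/T$. Therefore

$$\Psi_{k+1}+\frac{\beta\Theta}{3\sigma}\sum_jG_j\le\frac\Theta2+0.31\,\Theta\le\Theta .$$

This completes the induction and proves (i). It also gives $\sum_jG_j\le300\sigma^2$ over each epoch.

For (ii), take $o_j=0$ for $v$, and $o_j=|e_j|/T$ for $e$, using (4). For $z$, take $o_j=|\Delta F_j|+|\Delta z_j|-|\Delta\chi_j|$. Since $|\Delta\chi_j|\le|\Delta z_j|$ entrywise, $\|o_j\|^2\le2G_j$.

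Finally, at the last step $\|r\|_\infty\le1/20$, and (4) gives $\|e\|^2\le56M\exp(-B)\le1/400$. Hence $\|F(v)\|_\infty\le1/10$. ∎

**Proof of Lemma 4.4.** The matrix $\Omega=(EE^T)^{-1}$ is positive diagonal. By the Woodbury identity,

$$Q=(I-2E^T\Omega E)+2(E^T\Omega C)H^{-1}(E^T\Omega C)^T,\qquad H=2I+C^T\Omega C .$$

The first term is block diagonal with $2\times2$ blocks. Every row of $S$ occurs in $C$, so Lemma 2.1 applies to $H$. Each row of $E^T\Omega C$ is a multiple of a row of $S$, and the rows occur in order. Within the stated cost we therefore obtain

$$Q=\sum_aU_aV_a^T .$$

Here $U_a$ and $V_a$ have $O(\tau)$ columns and vanish outside an interval $I_a$ of rows, and each index lies in $O(\log2M)$ of the $I_a$.

*Partial sums.* Fix $\xi\in\{\pm1\}^M$, and let $p\in R^M$ be changed one entry at a time. Store:

- the vectors $V_a^Tp$;
- the partial sums along $I_a$ of the rows of $U_a$, weighted by $\xi$;
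- the scalars $\xi^TU_aV_a^Tp$, in a balanced summation tree ordered by the right ends of the $I_a$.

Initialization costs $M\tau$ operations, up to logarithmic factors. A change of $p_i$ affects only the terms with $i\in I_a$. To evaluate $\sum_{i\le t}\xi_i(Qp)_i$, read the terms ending before $t$ from the tree, and compute those with $t\in I_a$ directly. Each change or evaluation costs $\tau$ operations, up to logarithmic factors. Differences give sums over intervals, and in particular single entries. The corresponding sums for $p$ itself need only a summation tree.

Represent $v_k$ as $p+k\dot p$. A refresh alters one entry of $p$ and one of $\dot p$. Thus signed interval sums of $v_k$, $z_k$ and $e_k$ are available at the cost just stated. For each $l<L$, keep another copy of the structure in its state at the last multiple of $2^l$. It is brought up to date by replaying the changes, after the tests at the next multiple. This gives the signed interval sums of the change $\Delta$ of $v$, $z$ or $e$ over any window being tested.

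*Finding the refreshes.* Arrange the indices in a balanced binary tree of intervals $I$, and draw $\nu$ independent uniform sign vectors $\xi$. For a fixed $\Delta$, the mean of the $\nu$ values $(\sum_{i\in I}\xi_i\Delta_i)^2$ lies between $\frac12\|\Delta_I\|^2$ and $\frac32\|\Delta_I\|^2$, except with probability $2\exp(-\nu/24)$ [18].

The procedure `recentre` is deterministic, and it involves $M^{O(1)}$ choices of a sequence, a window and an interval. Hence some $\nu=O(\log2M)$ makes all the estimates along its trajectory accurate with probability at least $1/2$. Suppose that they are.

Search from the root, entering an interval when its estimate is at least $\eta^2/2$, and test single entries exactly. Every index with $|\Delta_i|\ge\eta$ is found. By induction, the implementation follows the procedure exactly. Every interval entered has $\|\Delta_I\|\ge\eta/2$.

*Counting.* For a window of length $2^l$, Lemma 4.3 gives $|\Delta|\le p_1+p_2$, where $p_1=\sum|\Delta v_k|$ and $p_2=\sum o_k$ over the window. Each interval entered has $\|(p_1)_I\|_1\ge\eta/4$ or $\|(p_2)_I\|\ge\eta/4$. The number entered at one depth is therefore at most

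$$4\|p_1\|_1/\eta+16\|p_2\|^2/\eta^2 .$$

Since $\|p_2\|^2\le2^l\sum\|o_k\|^2$, the total over the windows of this length in one epoch is at most

$$8\sigma T/\eta+9600\cdot2^l\sigma^2/\eta^2=O(TL^2).$$

The numbers of depths, window lengths, epochs, copies and sign vectors are all $O(\log2M)$. Each epoch also has $O(T)$ root tests and $M$ initial refreshes. The total cost is thus $O(M\tau(\log2M)^{O(1)})$.

At the end, $Qv$ is computed and $\|F(v)\|_\infty\le1/10$ is checked. If the check fails, or the run exceeds this cost bound, it is repeated with new signs. The expected number of runs is at most two. ∎

**Proof of Theorem 4.1.** Let $t=d-Cu^\circ$ and $\mu=\delta+\Delta_0$. Start with

$$y'=y''=\kappa/2,\qquad x_l'=2\mu/\kappa_l+\max\{t_l,0\},\qquad x_l''=2\mu/\kappa_l+\max\{-t_l,0\}.$$

This pair lies in $\mathcal M$, all products $x_iy_i$ are at least $\mu$, and $x^Ty=M\mu+\Delta_0/2$. It is therefore $\mu$-central. After $\lceil\log_2(4M\mu/\delta)\rceil$ applications of Lemmas 4.2 and 4.4, we have $x^Ty\le\delta$.

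For $u=-C^Ty'/2$ we have $Cu-d=x''-x'$, so $P(u)\le\|u\|^2+\kappa^Tx''$. Since $0\le y'\le\kappa$,

$$\min P\ge\min_{\tilde u}\left(\|\tilde u\|^2+y'^T(C\tilde u-d)\right)=\|u\|^2+y'^T(x''-x').$$

Subtraction gives $P(u)-\min P\le x^Ty\le\delta$. ∎

**Proof of Theorem 4.5.** For the hinge costs of Lemma 3.2, $K\tau=O(mn\Lambda)$, and $\Delta_0$ is bounded by a polynomial in $K$, $\Gamma$ and $D$. Part (i) now follows from Theorem 4.1. The bound on the distance holds because $f-\|\cdot\|^2$ is convex.

For (ii), stop if the gradient vanishes. Otherwise the matrix $H_k$ being inverted has the form required by Lemma 2.1, which gives the cost. Let $\delta_k=\|\hat u_k-u^*_{\upsilon,\gamma}\|$. Since $\|\nabla f(\hat u_k)\|\le c_1\delta_k$ and $\|S\|\le\|s\|_1$, the term added to the Hessian has norm at most $\delta_k$. The Hessian has Lipschitz constant $c_2-1$, and $\|H_k^{-1}\|\le1/2$. Hence

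$$\delta_{k+1}\le\tfrac12\left\|H_k(\hat u_k-u^*_{\upsilon,\gamma})-\nabla f(\hat u_k)\right\|\le\tfrac12\left(\tfrac{c_2-1}{2}+1\right)\delta_k^2\le c_2\delta_k^2 .$$

Part (i) gives $c_2\delta_0\le1/2$, and induction completes the proof. ∎

**Proof of Corollary 4.6.** Take $g_\upsilon(t)=\max\{t+\upsilon,0\}$, $\upsilon=\varepsilon\rho/(2\|\bar u\|^2)$ and $\gamma=3\|\bar u\|^2/\upsilon$. Then $f$ is a hinge cost with $K=2N$. The rows of $A$ cancel in pairs, so $u^\circ=0$ and $\upsilon\le\rho\le\|b\|_\infty$. Hence

$$\frac{\Delta_0}{\varepsilon}\le\frac{4N\gamma\|b\|_\infty}{\varepsilon}\le24N\left(\frac{\|\bar u\|^2\|b\|_\infty}{\varepsilon\rho}\right)^2 .$$

Apply Theorem 4.1 with $\delta=\varepsilon/2$, and then Theorem 3.1. ∎
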